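# THE WORST-CASE SPEED OF THE KORNAI–LIPTÁK PLANNING PROCEDURE

Claude

*Autonomous unpublished manuscript*

Kornai and Lipták solve a decomposed linear program by fictitious play between a centre, which sets quotas, and $n$ sectors, which report shadow prices. They proved that the procedure converges but gave no rate. We determine its worst-case rate when the centre divides each resource separately and the resources, valued at their highest shadow prices, are worth at most one unit. For all $N\ge n\ge2$, the largest possible error after $N$ phases is of order $\log n/\log N$. A small error $\delta$ therefore takes $n^{\Theta(1/\delta)}$ phases in the worst case.

The first part of the paper proves the upper bound, which does not depend on the number of resources, activities or constraints. The second part attains it with a linear program of size polynomial in $n$ and $1/\delta$. In this example the procedure starts from the equal division of resources and meets no ties during the phases in question.

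## INTRODUCTION

In two-level planning [7], each sector reports the shadow prices of its quotas. The centre provisionally awards each resource to the sector whose average report is highest, and averages this award with its earlier ones. Kornai and Lipták deduced convergence from the theorem of Brown [4] and Robinson [9]. They named faster convergence as the main aim of their further mathematical research.

The general estimates for fictitious play say little about this procedure. Shapiro [10] bounds the error in a $p\times q$ matrix game by $O(N^{-1/(p+q-2)})$. With $m$ resources, however, the centre alone has $n^m$ pure strategies, and the sectors have one for each combination of dual vertices.

Lower bounds have been sought for matrix games. Daskalakis and Pan [5] obtained the rate $N^{-1/p}$ on the $p\times p$ identity matrix by breaking ties adversarially. With a fixed tie-breaking order, the rate on that matrix is $O(N^{-1/2})$ [1]. Wang [11] obtained $N^{-1/3}$ with no ties after the first move. Abernethy, Lazarsfeld and Wibisono [2] extended this to $N^{-1/k}$ for every $k$, with constants depending on the game. Brandt, Fischer and Harrenstein [3] showed that exponentially many rounds may pass before an equilibrium action is played.

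These results do not determine how many phases a normalized planning problem needs for a given accuracy. The planning game is also of a special kind: each sector sees only its own quotas, and each resource is awarded on its own prices.

We show that the answer is $n^{\Theta(1/\delta)}$, under the normalization above and for small $\delta$. At fixed accuracy the procedure is thus polynomial in the number of sectors, however large the sectors are. On the other hand, two sectors sharing $m$ resources, with programs of size polynomial in $m$, can lose a fraction $\Omega(1/m)$ of the optimum for $2^{\Omega(m)}$ phases. Unlike those of [2, 11], our examples depend on the number of phases considered. They do not describe the asymptotic rate of one fixed game.

Section 1.1 describes the procedure, Section 1.2 proves the upper bound, and Section 1.3 extends it to the macroeconomic model of [7]. Sections 2.1 and 2.2 construct a schedule of awards and prices. Section 2.3 turns the schedule into a linear program, and Section 2.4 follows the iteration on that program.

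## 1. THE GENERAL BOUND

### 1.1. *The quota problem and its iterative solution*

There are $n\ge2$ sectors and $m$ resources, available in amounts $b_1,\dots,b_m$. A *central program* $u$ assigns to sector $i$ a quota vector $u_i\ge0$, with $\sum_i u_i=b$. The set of central programs is a product
$$\mathcal U=\mathcal U_1\times\dots\times\mathcal U_m,$$
where $\mathcal U_r$ is the simplex of divisions of resource $r$ and has at most $n$ vertices. We write $u^r$ for the component of $u$ in $\mathcal U_r$.

Sector $i$ solves
$$\varphi_i(u_i)=\max\{c_i'x:\ A_ix\le u_i,\ A_i^0x\le b_i^0,\ x\ge0\}.\tag{1.1}$$
We assume that these problems are solvable for all $u\in\mathcal U$, and call the whole a *quota problem*. Put $\varphi(u)=\sum_i\varphi_i(u_i)$ and $\Phi=\max_{\mathcal U}\varphi$.

A choice of one dual vertex $(y_i,z_i)$ in each sector gives an affine function
$$f(u)=\sum_i(y_i'u_i+z_i'b_i^0).$$
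Convex combinations of these functions will be called *evaluations*. By duality, $\varphi$ is the minimum of the evaluations.

Let $L_r$ be $b_r$ times the largest shadow price of resource $r$ at any dual vertex, and let $L=\sum_rL_r$. Every evaluation has the form
$$f(u)=\text{const}+\sum_r f^r(u^r),\qquad \max_{\mathcal U_r}f^r-\min_{\mathcal U_r}f^r\le L_r,\tag{1.2}$$
with $f^r$ linear. The number $L$ fixes the unit in which errors are measured.

The procedure of [7] begins with any $u(1)\in\mathcal U$. In phase $t$ the centre issues
$$\bar u(t)=\frac{u(1)+\dots+u(t)}{t}.$$
The sectors return an evaluation $f_t$ with $f_t(\bar u(t))=\varphi(\bar u(t))$. The centre then chooses $u(t+1)$ to maximize $f_1+\dots+f_t$ over $\mathcal U$. Ties may be resolved in any way, including by splitting a resource.

Put
$$F(t)=t\,\varphi(\bar u(t)),\qquad M(t)=\max_{u\in\mathcal U}\sum_{\rho=1}^tf_\rho(u),$$
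with $M(0)=0$ and $F(t)=0$ for $t\le0$. The *lower optimum* $F(t)/t$ is at most $\Phi$, and the *upper optimum* $M(t)/t$ is at least $\Phi$. As in [7, (1.39)], $N_\delta$ is the first $t$ at which $F(t)/t$ is within $\delta$ of the upper optimum for $t$ or for $t-1$.

### 1.2. *The estimation of the gap between the two optima*

Define the *lag* of a program $u$ after phase $t$ by
$$q(u,t)=M(t)-\sum_{\rho=1}^t f_\rho(u)\ge0.$$
The centre's rule says that $q(u(s+1),s)=0$ for all $s\ge0$. We first show that the gap is small unless the chosen programs soon acquire large lags.

**LEMMA 1:** *For $1\le\tau\le N$,*
$$M(N)-F(N)\le L(\tau-1)+\frac1\tau\sum_{s=0}^{N-1}q\big(u(s+1),\min(s+\tau,N)\big).\tag{1.3}$$

**PROOF:** Subtracting a constant from all evaluations changes neither side, so let $\Phi=0$. Then $f_\rho(\bar u(\rho))\le0\le\max f_\rho$, and (1.2) gives $|f_\rho|\le L$ on $\mathcal U$. In particular $M(s)\le Ls$.

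We have $F(t)\le\sum_{1\le\sigma\le t}f_\rho(u(\sigma))$, with equality at $t=\rho$. Hence, for $t\le\rho$,
$$F(\rho)-F(t)\ge\sum_{\max(t,0)<\sigma\le\rho}f_\rho(u(\sigma)).\tag{1.4}$$
One consequence is that $F(\rho)\le F(N)+L(N-\rho)$ for $1\le\rho\le N$.

Now take $t=\rho-\tau$ in (1.4) and sum over $\rho=1,\dots,N$. The left side is
$$\sum_{\rho=N-\tau+1}^NF(\rho)\le\tau F(N)+\tfrac12L\tau(\tau-1).$$
With $e_s=\min(s+\tau,N)$, the right side is
$$\sum_{s=0}^{N-1}\ \sum_{s<\rho\le e_s}f_\rho(u(s+1))=\sum_{s=0}^{N-1}\big[M(e_s)-M(s)-q(u(s+1),e_s)\big].$$
The terms in $M$ add up to
$$\tau M(N)-\sum_{s=0}^{\tau-1}M(s)\ge\tau M(N)-\tfrac12L\tau(\tau-1).$$
Division by $\tau$ gives (1.3). ∎

The lag of an award is small near any time at which the same award is made. The next lemma shows that repetitions cannot be avoided at many time scales. It is a discrete form of a classical estimate for the Marcinkiewicz integral (see [12]). We prove it by the Hardy–Littlewood maximal argument.

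**LEMMA 2:** *For a non-empty set $S\subset\{0,\dots,N-1\}$,*
$$\sum_{s\in S}\sum_{\tau=1}^N\frac{\operatorname{dist}(s+\tau,S)}{\tau(\tau+1)}\le2|S|\Big(1+\ln\frac{2N}{|S|}\Big).\tag{1.5}$$

**PROOF:** For $1\le t\le2N$ put $c_t(h)=|S\cap[t-h,t)|$ and $\mu(t)=\max_{h\ge1}c_t(h)/h$. Suppose that $d=\operatorname{dist}(t,S)\ge1$. Then $c_t(h)=0$ for $h<d$, and summation by parts gives
$$\sum_{s\in S,\ s<t}\frac1{(t-s)(t-s+1)}=\sum_{h\ge d}\frac{2c_t(h)}{h(h+1)(h+2)}\le\frac{2\mu(t)}{d+1}.$$
Grouping the terms of (1.5) by $t=s+\tau$, we see that its left side is at most $2\sum_t\mu(t)$.

For $\theta>0$, at most $|S|/\theta$ values of $t$ satisfy $\mu(t)\ge\theta$. To see this, take the largest such $t$ and an $h$ with $c_t(h)\ge\theta h$. Discard the $h$ integers in $(t-h,t]$ and repeat. The intervals $[t-h,t)$ so obtained are disjoint, so their total length is at most $|S|/\theta$.

The $j$th largest value of $\mu$ is therefore at most $\min(1,|S|/j)$. Summing over $j\le2N$ proves (1.5). ∎

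**THEOREM 1:** *For every quota problem with $n$ sectors, every initial program and every resolution of ties,*
$$\Phi-\varphi(\bar u(N))\le\frac{M(N)-F(N)}N\le L\,\frac{5+2\ln n}{\ln(1+N/2)}\qquad(N\ge1).\tag{1.6}$$
*Consequently $N_\delta\le2(e^5n^2)^{L/\delta}$.*

**PROOF:** Since $\mathcal U$ is a product, $q(u,t)=\sum_rq_r(u^r,t)$, where
$$q_r(v,t)=\max_{w\in\mathcal U_r}\sum_{\rho=1}^t\big(f_\rho^r(w)-f_\rho^r(v)\big).$$
The function $q_r$ is nonnegative and affine in $v$. By (1.2), it changes by at most $L_r$ per phase.

Fix $r$. For each $s=0,\dots,N-1$, choose a random vertex $v_s$ of $\mathcal U_r$ with expectation $u^r(s+1)$. Since $q_r(u^r(s+1),s)=0$, every outcome of positive probability satisfies $q_r(v_s,s)=0$.

For such an outcome let $S_v=\{s:v_s=v\}$. These sets partition $\{0,\dots,N-1\}$ into at most $n$ parts, and for $s\in S_v$,
$$q_r(v,\min(s+\tau,N))\le L_r\operatorname{dist}(s+\tau,S_v).$$
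Concavity of the logarithm gives $\sum_v|S_v|\ln(N/|S_v|)\le N\ln n$. Applying Lemma 2 and taking expectations, we obtain
$$\sum_{s=0}^{N-1}\sum_{\tau=1}^N\frac{q_r(u^r(s+1),\min(s+\tau,N))}{\tau(\tau+1)}\le2L_rN(1+\ln2n).$$

Now divide (1.3) by $\tau+1$ and sum over $\tau=1,\dots,N$. Since $\sum_\tau1/(\tau+1)\ge\ln(1+N/2)$,
$$\big(M(N)-F(N)\big)\ln(1+N/2)\le LN(3+2\ln2n).$$
This implies (1.6). Taking $N=\lfloor2(e^5n^2)^{L/\delta}\rfloor$ gives the last assertion. ∎

### 1.3. *Remarks on the scope of the bound*

The proof uses only (1.2) and the number of vertices of each factor. If the $\mathcal U_r$ are arbitrary polytopes with $n_r$ vertices, and the $L_r$ satisfy (1.2), the bound becomes
$$\frac{\sum_rL_r(5+2\ln n_r)}{\ln(1+N/2)}.$$
Thus only the number of sectors eligible for each resource matters.

The macroeconomic model of [7, Section 2] has this form. Each material balance and each manpower balance ranges over a simplex with at most $n$ vertices. The length of the plan-term therefore enters the bound only through $L$.

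## 2. THE CONCRETE EXAMPLE: AN ECONOMY THAT IS PLANNED SLOWLY

We shall prescribe a long sequence of poor awards and find shadow prices that produce it. The difficulty is that each price vector must be optimal for the sectors in its own phase, although consecutive mixed programs are almost identical.

We therefore let some of the awards operate clocks, from which the sectors can in effect read the phase. Each dial of a clock is a cyclic game of the rock-paper-scissors type. Nested cyclic games, and small bonuses to remove ties, are also used in [2, 11]. Here about $\log n$ dials share a bounded number of $n$-way decisions, which produces the factor $\log n$.

Fix integers $n\ge2$ and $k\ge3$, and put
$$\ell=\lceil\log_8n\rceil,\qquad H=k\ell,\qquad N=64\cdot2^H-1\ge n^{k/3}.\tag{2.1}$$

### 2.1. *Description of the clocks*

The *dial of level* $j$ shows the digit $d_j(t)=\lfloor t/2^j\rfloor\bmod8$ at the integer time $t$. Define $\kappa$ on $\mathbb Z_8$ by $\kappa(1)=1$, $\kappa(-1)=-1$, and $\kappa=0$ elsewhere. For $e\in\mathbb Z_8$ let
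$$\gamma_j(e,t)=\min\Big\{2^j,\ \operatorname{dist}\big(t,\{t':d_j(t')=e\text{ or }d_j(t'+1)=e\}\big)\Big\}.$$
This function has period $2^{j+3}$. It is zero while the dial shows $e$ and rises to $2^j$ while it shows $e+1$. It stays there for five digits, and falls to zero while the dial shows $e-1$. Hence
$$\gamma_j(e,t)-\gamma_j(e,t-1)=\kappa(d_j(t)-e),\tag{2.2}$$
$$\gamma_j(d_j(s),t)=2^j\qquad\text{if }\ 2^{j+1}\le s-t<2^{j+2}.\tag{2.3}$$

For $J=0,\dots,H-1$, *clock* $J$ runs during the interval
$$I_J=[64\cdot2^J,\ 64\cdot2^{J+k}).$$
Its set of levels $\Lambda_J$ consists of the nonnegative numbers among $J,J-k,J-2k,\dots$. There are at most $\ell$ of them.

A *letter* of this clock is a tuple $a=(a_j)_{j\in\Lambda_J}$ of digits. Letters of different clocks are regarded as distinct. The *reading* of the clock at $t\in I_J$ is the letter $a^J(t)=(d_j(t))_{j\in\Lambda_J}$.

For distinct letters $a,a'$ of one clock, put $K(a,a')=\kappa(a_j-a'_j)$, where $j$ is the highest level at which they differ. Put $K(a,a)=0$. Since $\kappa$ is odd,
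$$K(a,a')=-K(a',a),\qquad\sum_aK(a,a')=0.\tag{2.4}$$

**LEMMA 3:** *For each letter $a$ of clock $J$ there is a function $\lambda_a(t)\ge0$ with the following properties.*

*(a) The increment $\lambda_a(t)-\lambda_a(t-1)$ equals $K(a^J(t),a)$ for $t\in I_J$, and is zero otherwise.*

*(b) We have $\lambda_a(0)<2^{J+1}$. Also $\lambda_a(t)=0$ if $a$ is the reading at $t$ or at $t+1$.*

*(c) Suppose that $s,t+1\in I_J$, $a=a^J(s)$, $j\in\Lambda_J$ and $2^{j+1}\le s-t<2^{j+2}$. Then $\lambda_a(t)\ge2^j$.*

**PROOF:** For $j\in\Lambda_J$, let $T_j$ be the set of times in $I_J$ at which the reading agrees with $a$ at all levels above $j$. Because $k\ge3$, the set $T_j$ is a union of intervals of length $2^{j+3}$ that begin at multiples of $2^{j+3}$. Put
$$\lambda_{a,j}(t)=\begin{cases}\gamma_j(a_j,t)&\text{if }t\in T_j,\\ \gamma_j(a_j,-1)&\text{otherwise,}\end{cases}\qquad\lambda_a=\sum_{j\in\Lambda_J}\lambda_{a,j}.$$
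The value is unchanged if the test $t\in T_j$ is replaced by $t+1\in T_j$, since the two tests can differ only when $t\equiv-1\pmod{2^{j+3}}$. This observation and the bound $\gamma_j\le2^j$ give (b).

By the same observation and (2.2), the increment of $\lambda_{a,j}$ at $t$ is $\kappa(d_j(t)-a_j)$ if $t\in T_j$, and zero otherwise. Only the highest level of disagreement can contribute, which gives (a).

For (c), suppose first that $t+1\in T_j$. Then $\lambda_{a,j}(t)=2^j$ by (2.3).

Otherwise, let $j'>j$ be the highest level at which $a^J(t+1)$ differs from $a$. The block of length $2^{j'}$ containing $s$ begins at a multiple $t_1$ of $2^{j'}$, with $t+1<t_1\le s$. Since $t+1\in T_{j'}$ and $s-t<2^{j'}$,
$$\lambda_{a,j'}(t)=t_1-1-t.$$
Since $t+1\notin T_j$ and $2^{j+3}$ divides $t_1$, relations (2.2) and (2.3) give
$$\lambda_{a,j}(t)=\gamma_j(a_j,t_1-1)\ge2^j-(t_1-1-t).$$
Adding the two relations proves (c). ∎

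### 2.2. *The schedule and its prices*

Divide the times $1,\dots,N$ into *epochs*. Each time below 64 is an epoch by itself. For $0\le J<H$, the interval $[64\cdot2^J,128\cdot2^J)$ is cut into 64 epochs of length $2^J$. During such an epoch the set of running clocks is constant, and every level $j\le J$ belongs to a running clock.

Give each epoch a letter of its own. The letters *in use* at time $t$ are the letter of its epoch and the readings of the running clocks.

For $1\le s\le N$ put
$$\Gamma_s(t)=\sum_{J:\ s\in I_J}\lambda_{a^J(s)}(t)\ge0.$$
By Lemma 3(b), $\Gamma_s(s-1)=0$. A clock that has not started by time $t$ contributes equally to $\Gamma_s(0)$ and $\Gamma_s(t)$. Therefore
$$\Gamma_s(0)-\Gamma_s(t)\le\sum_{J:\ 64\cdot2^J\le t}2^{J+1}\le\frac t{16}.\tag{2.5}$$
In particular $\Gamma_s(0)\le(s-1)/16$.

For $s\ge2$, let $E_s$ be the epoch preceding the epoch of $s$, and put
$$\beta_s=\frac{(s-1)/8-\Gamma_s(0)}{|E_s|}.$$
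We always have $s-1<130|E_s|$. If $|E_s|\ge2$, we also have $s-1\ge64|E_s|$. Thus
$$0\le\beta_s\le17,\qquad\text{and}\qquad\beta_s\ge4\ \text{ if }|E_s|\ge2.\tag{2.6}$$

The *price* $p_s(a)$ of a letter $a$ is defined as follows.

1. If $a$ belongs to a clock $J$ running at time $s$, then $p_s(a)=K(a,a^J(s))$.
2. If $a$ belongs to a clock $J$ with $32\cdot2^J\le s<64\cdot2^J$, then $p_s(a)=-\lambda_a(0)/(32\cdot2^J)$. We say that this clock is being *wound*. At most one clock is being wound at a time, and these prices lie in $[-1/16,0]$.
3. If $s\ge2$ and $a$ is the letter of $E_s$, then $p_s(a)=-\beta_s$.
4. All other prices are zero. In particular $p_1=0$.

A clock has at most $8^\ell<8n$ letters, and $n/2+17\le9n$. So (2.4) and (2.6) give
$$-17\le p_s(a)\le1,\qquad-9n\le\sum_ap_s(a)\le0.\tag{2.7}$$

Let $W(t,s)$ be the value of the schedule up to time $t$ at the prices $p_s$:
$$W(t,s)=\sum_{\sigma=1}^t\ \sum_{a\text{ in use at }\sigma}p_s(a).$$
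Part (a) of the next lemma will govern the centre's choices, and part (b) those of the sectors.

**LEMMA 4:** *Let $1\le s\le N$.*

*(a) For every letter, $\sum_{\sigma=1}^sp_\sigma(a)\le0$. Equality holds if $a$ is in use at time $s$.*

*(b) We have $W(s-1,s)=-(s-1)/8$. For $1\le t\le N$ with $t\ne s-1$,*
$$W(t,s)\ge-\frac t8+\frac1{16}.$$

**PROOF:** (a) The prices of an epoch letter are nonpositive, and they vanish until the epoch is over. A letter $a$ of a clock is not in use before the clock starts. Until then its prices are nonpositive, and they add up to $-\lambda_a(0)$. From then on its cumulative price is $-\lambda_a(s)$, by (2.4) and Lemma 3(a). Lemma 3(b) gives the equality.

(b) The case $s=1$ is immediate, so let $s\ge2$. By Lemma 3(a),
$$W(t,s)=\Gamma_s(t)-\Gamma_s(0)-\beta_s\,|E_s\cap[1,t]|-\omega(t).\tag{2.8}$$
Here $\omega(t)$ comes from the clock being wound, if there is one. That clock starts after time $s$, so $0\le\omega(t)\le\max(t-s,0)/16$.

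Let $t_0\le s-1$ be the last time in $E_s$, and put $D(t)=W(t,s)+t/8$. For $t\ge t_0$, formula (2.8) becomes
$$D(t)=\Gamma_s(t)+\frac{t-s+1}8-\omega(t).\tag{2.9}$$
Thus $D(s-1)=0$. We show that $D(t)\ge1/16$ in the four remaining cases.

*Case 1: $t\ge s$.* By (2.9),
$$D(t)\ge\frac{t-s+1}8-\frac{t-s}{16}\ge\frac18.$$

*Case 2: $t_0\le t\le s-2$.* The times $t+1$ and $s$ lie in one epoch, whose length is at least $s-t$. Choose $j\ge0$ with $2^{j+1}\le s-t<2^{j+2}$. Level $j$ belongs to a clock running throughout this epoch. By Lemma 3(c), the corresponding term of $\Gamma_s(t)$ exceeds $(s-t)/4$. Then (2.9) gives $D(t)\ge1/8$.

*Case 3: $t\in E_s$ and $t<t_0$.* Here $|E_s|\ge2$, and (2.8) gives
$$D(t)=\Gamma_s(t)-\frac{s-1-t}8+\beta_s(t_0-t).$$
We claim that
$$\Gamma_s(t)\ge\frac{s-1-t_0}8-(t_0-t).$$
This is trivial if $t_0=s-1$. Otherwise, Case 2 supplies a single term of $\Gamma_s(t_0)$ exceeding $(s-t_0)/4$, and that term changes by at most one per unit of time. The claim follows. By (2.6),
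$$D(t)\ge(\beta_s-9/8)(t_0-t)>1.$$

*Case 4: $t$ precedes $E_s$.* By (2.8) and (2.5), $D(t)\ge t/16\ge1/16$. ∎

### 2.3. *The transformation of the schedule into a quota problem*

We first arrange the letters in groups of at most $n-1$, so that no two letters of a group are in use together.

Clocks whose indices are congruent modulo $k$ never run together. Each of these $k$ families has at most $8+\dots+8^\ell<10n$ letters, so 20 groups suffice for it. There are fewer than $64(k\ell+1)$ epoch letters. Since $\ell\le n-1$, they fit into $64(k+1)$ groups. Add one group of $n-1$ *ballast* letters, which are never in use. Then add empty groups to bring the total to $G=128k$.

Give each group an *idle* letter, which is in use whenever no other letter of the group is. Fill the group up to exactly $n$ letters with letters that are never in use. Extend $p_s$ by zero to all the added letters.

Label the letters of group $g$ as $(g,x)$, $x\in\mathbb Z_n$. At each time $t$ exactly one of them, $(g,x_g(t))$, is in use.

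Let $\chi_s$ be the indicator of the letters in use at time $s$, with $\chi_0=0$, and let $\eta=1/(128GN)$. For all letters other than ballast put
$$\tilde p_s=p_s+\eta(\chi_s-\chi_{s-1}).$$
Give the ballast letters a common price, determined by
$$\frac1n\sum_a\tilde p_s(a)=-C_s,\qquad C_1=10+\tfrac1{64},\qquad C_s=10\quad(s\ge2).\tag{2.10}$$
By (2.7), this common price lies in $[-21,0]$. Hence $-21\le\tilde p_s\le2$ throughout.

The terms in $\eta$ telescope when summed over $s$. By Lemma 4(a),
$$\sum_{\sigma=1}^s\tilde p_\sigma(g,x)\ \begin{cases}=\eta&\text{if }x=x_g(s),\\ \le0&\text{otherwise.}\end{cases}\tag{2.11}$$
Define $\tilde W$ as $W$ was defined, with $\tilde p$ in place of $p$. Then
$$|\tilde W(t,s)-W(t,s)|\le\eta Gt\le\tfrac1{128}.\tag{2.12}$$

Now index the sectors by $i\in\mathbb Z_n$. Take one unit of each of $m=Gn$ resources $(g,r)$, $r\in\mathbb Z_n$. Define the positive vectors $y_i^s$ by
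$$y_i^s(g,r)=\frac{22+\tilde p_s(g,i-r)}{24Gn}.\tag{2.13}$$
We want the sector optima to be
$$\varphi_i(u_i)=\min_{1\le s\le N}(y_i^s)'u_i.\tag{2.14}$$

Listing the $N$ vectors would give a very large program. We represent them by paths instead, using the standard passage from dynamic programming to linear programming [8].

**LEMMA 5:** *For each $i$ there is an acyclic network with $O(k^3n^2)$ arcs whose source–sink paths correspond one-to-one to $s=1,\dots,N$. Its arcs $e$ carry rational vectors $\pi_{ie}$, with entries of $O(k\log n)$ bits, whose sum along path $s$ is $y_i^s$.*

**PROOF:** By (2.13) it suffices to represent $\tilde p_s$, since the additive constant can be put on the arcs leaving the source. Give the first time of each epoch its own arc from source to sink.

Classify the other times $s$ by their epoch and by the position of the lowest nonzero binary digit of $s$. There are $O(H^2)$ classes. Within a class, some bits of $s$ are fixed and the others are free. Each bit of $s-1$ is determined by the same bit of $s$, and $s-1$ lies in the same epoch.

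For $c\in\mathbb Z_k$, let $\xi_c$ be the string of free bits in positions congruent to $c$. It takes at most $2^\ell$ values. The digit $d_j(s)$ consists of bits $j,j+1,j+2$ of $s$. Hence the readings at $s$ and $s-1$ of a clock $J\equiv c$ depend only on $\xi_c,\xi_{c+1},\xi_{c+2}$.

Within the class, the winding prices are constant. The number $\beta_s$ is an affine function of the bits of $s$, plus a sum of terms that each depend on one reading. The idle and ballast prices are affine functions of the indicators and prices of the other letters. It follows that
$$\tilde p_s=\sum_{c\in\mathbb Z_k}\psi_c(\xi_c,\xi_{c+1},\xi_{c+2})$$
for suitable vector functions $\psi_c$.

For each class take a network with layers $c=0,\dots,k$, whose nodes record $(\xi_0,\xi_1,\xi_c,\xi_{c+1})$. Here $\xi_k=\xi_0$ and $\xi_{k+1}=\xi_1$. An arc leaving layer $c<k$ specifies $\xi_{c+2}$ and carries $\psi_c$. Join the first layer to the source and the last to the sink.

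The total number of arcs is $O(H^2k\,2^{5\ell})=O(k^3n^2)$, because $2^\ell<2n^{1/3}$. All numerators and denominators are bounded by a polynomial in $N$, $G$ and $n$. ∎

Sector $i$ now has an activity vector $w\in\mathbb R^m$ and a variable $x_v$ for each node, with $x_{\rm source}$ fixed at zero. It solves
$$\max x_{\rm sink}\quad\text{subject to}\quad0\le w\le u_i,\qquad x_{v'}-x_v\le\pi_{ie}'w\ \text{ for each arc }e=(v,v').\tag{2.15}$$
Writing each $x_v$ as a difference of nonnegative variables puts this in the form (1.1).

The dual minimizes $y'u_i$ over unit source–sink flows $z$ and vectors $y\ge\sum_ez_e\pi_{ie}$. Every such flow is a convex combination of paths, so $y\ge0$ holds automatically. The dual vertices are exactly the pairs $(y_i^s,\text{path }s)$.

This proves (2.14), and (2.13) gives $L\le1$ and $0<\Phi\le1$. The dual solution is unique whenever all quotas are positive and a single $s$ attains the minimum in (2.14).

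### 2.4. *The course of the iteration*

To a choice $x=(x_g)$ of one letter from each group, associate the central program $U(x)$ that gives all of resource $(g,r)$ to sector $r+x_g$. Each sector then receives exactly one resource from each group, and
$$(y_i^s)'U(x)_i=\frac{22G+\sum_g\tilde p_s(g,x_g)}{24Gn}.\tag{2.16}$$
Through this cyclic arrangement, every sector sees the whole schedule in its own quotas.

**THEOREM 2:** *For all integers $n\ge2$ and $k\ge3$ there is a quota problem with $n$ sectors, $128kn$ resources, $L\le1$ and $0<\Phi\le1$, with the following properties. Each sector program has $O(k^3n^2)$ variables and constraints, and rational coefficients of $O(k\log n)$ bits. If the procedure starts from the equal division, then in every phase $t\le n^{k/3}$ the sectors' dual solutions and the centre's next award are unique, and*
$$\Phi-\varphi(\bar u(t))>\frac1{30000\,k}.$$

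**PROOF:** Take the problem just constructed. We show by induction that, for $s\le N$, the sectors report $y_i^s$ in phase $s$ and the centre then chooses $u(s+1)=U(x(s))$.

Suppose this holds in the first $t$ phases, where $0\le t<N$. Then $\bar u(t+1)$ is the average of the equal division and $U(x(1)),\dots,U(x(t))$. All its quotas are positive. By (2.10) and (2.16),
$$24Gn\,(y_i^s)'\bar u(t+1)_i=22G+\frac{\tilde W(t,s)-C_s}{t+1}.\tag{2.17}$$

For $t=0$ the unique minimizer is $s=1$, since $C_1>C_s$ for $s\ge2$. For $t\ge1$, Lemma 4(b) and (2.12) give
$$\tilde W(t,s)-C_s\ \begin{cases}\le-10-\frac t8+\frac1{128}&\text{if }s=t+1,\\[2pt] \ge-10-\frac t8+\frac5{128}&\text{otherwise.}\end{cases}$$
So each sector has the unique report $y_i^{t+1}$.

By (2.11) and (2.13), the cumulative price of resource $(g,r)$ is now highest in sector $r+x_g(t+1)$, and in no other. This completes the induction.

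Summing (2.17) over the sectors, with $s=t+1$, we find
$$\varphi(\bar u(t+1))\le\frac{22G-1/8}{24G}.$$
On the other hand, let $x$ consist of the idle letters. Their prices are at least $-\eta$, so (2.16) gives
$$\Phi\ge\varphi(U(x))\ge\frac{22G-1/128}{24G}.$$
The difference is at least $5/(1024G)$, which exceeds $1/(30000k)$. ∎

For $n=2$ this is the exponential example announced in the Introduction. Together with Theorem 1, it determines the worst case for every $n$. We have not tried to optimize the constants.

**THEOREM 3:** *Consider all quota problems with $n\ge2$ sectors, any number of resources and $L\le1$, and all runs of the procedure on them.*

*(a) For $N\ge n$,*
$$\frac1{120000}\,\frac{\ln n}{\ln N}\le\sup\big[\Phi-\varphi(\bar u(N))\big]\le19\,\frac{\ln n}{\ln N}.$$

*(b) For $0<\delta\le10^{-5}$,*
$$n^{1/(120000\,\delta)}\le\sup N_\delta\le n^{10/\delta}.$$

*Both lower bounds hold for runs that start from the equal division and meet no ties in the phases counted. The lower bound in (a) holds even for the best of the first $N$ programs issued.*

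**PROOF:** The upper bounds follow from Theorem 1, since $5+2\ln n\le9.3\ln n$ and $\ln(1+N/2)\ge\frac12\ln N$.

For the lower bound in (a), apply Theorem 2 with $k=\lceil3\ln N/\ln n\rceil$. Then $3\le k\le4\ln N/\ln n$ and $n^{k/3}\ge N$.

For (b), take $k=\lfloor1/(30000\delta)\rfloor$, so that $k\ge3$ and $k\ge1/(40000\delta)$. Every upper optimum is at least $\Phi$. By Theorem 2, the procedure therefore cannot terminate at any $t\le n^{k/3}$. ∎

## CONCLUSION

(1) For the procedure as Kornai and Lipták defined it, the worst-case rate on normalized quota problems is $\log n/\log N$. No rule for breaking ties improves this order, and neither does keeping the best plan found so far.

(2) The slowness comes from the centre's rule and is not forced by the exchange of quotas and shadow prices. Suppose the centre divides each resource by exponential weights on the cumulative reports, and has the sectors evaluate that division before any averaging. The standard regret bound [6], applied to each resource, gives an error of $O(L\sqrt{\ln n/N})$ for the averaged plan.

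(3) Our example uses a number of resources of order $n/\delta$, and its clocks rely on equal weights in the averaging. We leave open the exact worst case for a fixed number of resources, and the effect of other averaging weights.
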